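\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\mR}{\mathbb R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cP}{\mathcal P}
\newcommand{\cC}{\mathcal C}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\one}{\mathbf 1}
\newcommand{\lr}[2]{\langle #1,#2\rangle}

\title{Sharp limits to the power of stochastic thermodynamic engines\\
under position-dependent friction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider overdamped engines in a heat bath of periodic, piecewise continuous temperature, driven by a potential whose mean-square gradient, weighted by the mobility, never exceeds $M$. The known bound on their power grows linearly with the ratio $T_h/T_c$ of the extreme temperatures, and its tightness was left open. We determine how far it can be lowered when the friction is a static, position-dependent tensor whose eigenvalues vary by at most a factor $K>1$. In every dimension the power is at most $C_KM(T_h/T_c)^{\alpha}$, where $\alpha=\frac12-\frac{\sqrt K}{K+1}$. We construct engines of large dimension that attain this order for two-temperature profiles with a large ratio. When $K$ is unrestricted, the supremum of the power is exactly $\frac M2\big((\overline{T}\;\overline{T^{-1}})^{1/2}-1\big)$ for every profile and period, with bars denoting time averages. This value is approached by a single particle on a line. For hot and cold phases of equal duration, the efficiency then tends to that of Curzon and Ahlborn.
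\end{abstract}

\section{Introduction}

Carnot's limit on efficiency says nothing about power, since it is reached by cycles of infinite duration. Finite-time thermodynamics took up the question by postulating laws of heat transfer, and arrived at the efficiency at maximal power $1-\sqrt{T_c/T_h}$ of Curzon and Ahlborn \cite{CA}. Stochastic thermodynamics replaces such laws with Langevin dynamics, so that maximizing power becomes a control problem \cite{Sekimoto,SS}. Periodic temperature profiles have been treated in this way in linear response \cite{BSS}, at low friction \cite{Movilla}, and for traps of limited stiffness \cite{Ye}.

Fu, Taghvaei, Chen and Georgiou \cite{Fu21} allowed overdamped engines to use potentials $U$ of arbitrary shape, subject to the constraint $\gamma^{-1}\int|\nabla U|^2\rho\,dx\le M$, where $\gamma$ is the friction coefficient and $\rho$ the state. Together with Movilla Miangolarra, they extended the analysis to any periodic temperature $T(t)$ and obtained \cite[Proposition 4]{Fu22}
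\begin{equation}\label{eq:old}
\cP\le \frac M4\,\overline{\Big(\frac{T_h-T}{T}\Big)}.
\end{equation}
Here $\cP$ is the power, $T_h$ and $T_c$ are the highest and lowest temperatures, and a bar is an average over the period. They left open whether \eqref{eq:old} is tight \cite[Remark 4]{Fu22}. We know of no published improvement.

The argument for \eqref{eq:old} does not require the friction to be the same everywhere. In practice it often is not, since walls and hydrodynamic interactions make it a tensor that depends on the configuration \cite{EM,LL}. Our aim is to find how far \eqref{eq:old} can be lowered in this generality. The answer is governed by the \emph{contrast} $K$ of the medium, the ratio of the largest to the smallest eigenvalue of the friction over all positions. Let $\cP_K^\star$ be the supremum of the power over all dimensions and all static media of contrast at most $K$. For every $K>1$, and for hot and cold phases of equal duration with $T_h/T_c$ large enough, we prove that
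\begin{equation}\label{eq:main}
c_KM\Big(\frac{T_h}{T_c}\Big)^{\alpha}\le\cP_K^\star\le C_KM\Big(\frac{T_h}{T_c}\Big)^{\alpha},
\qquad \alpha=\frac12-\frac{\sqrt K}{K+1}.
\end{equation}
For instance, $\alpha=1/10$ when $K=4$. The upper bound holds for every profile. With uniform friction, as in \cite{Fu22}, the power therefore grows more slowly than any positive power of $T_h/T_c$, whereas an arbitrarily small contrast permits a power law. The engines that give the lower bound have anisotropic friction and a large dimension, and both depend on the data of the problem. When the contrast is unrestricted we find the maximal power exactly, for every profile, and a single particle on a line suffices to approach it.

We build on the link between dissipation and Wasserstein geometry \cite{Aurell,AGS}. The main step is to decompose an arbitrary cycle into scalar ``layers''. Conversely, a layer can be realized by a capacity-achieving code, thanks to a phase transition that is known in information theory \cite{MGS}. Superposing many relaxation times is a known way to make gradient flows long \cite{GBR}, and exponents that depend on a contrast are familiar from elliptic regularity \cite{Meyers}. Our upper bound also borrows two devices from real analysis, the rising sun argument \cite{Riesz} and weights that are powers of a maximal function \cite{CR}.

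Section \ref{sec:background} sets up the model. Section \ref{sec:cycles} gives the decomposition into layers, followed by three examples. Section \ref{sec:max} contains the main results, first for unrestricted and then for bounded contrast. Section \ref{sec:conclusions} lists what remains open, and the Appendix proves a weighted inequality needed for \eqref{eq:main}.

\section{Background on energetics in inhomogeneous media}\label{sec:background}

We set $k_B=1$. The temperature is periodic with period $t_f$ and piecewise continuous, with $T_c:=\inf T>0$ and $T_h:=\sup T<\infty$. The \emph{Carnot-like profile} equals $T_h$ on the first half of the period and $T_c$ on the second.

A \emph{medium} is a smooth field $\Gamma(x)$ of symmetric matrices on $\mR^n$ with eigenvalues in an interval $[\gamma_-,\gamma_+]\subset(0,\infty)$. It has contrast at most $K$ if $\gamma_+\le K\gamma_-$. The overdamped dynamics are, in It\^o form \cite{EM,LL},
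\[
dX_t=\big(-\Gamma^{-1}\nabla U+T\,\nabla\!\cdot\Gamma^{-1}\big)dt+\sqrt{2T}\,\Gamma^{-1/2}dB_t .
\]
With $g:=-\nabla\log\rho$ and $F:=\nabla U$, the Fokker--Planck equation for the density $\rho$ of $X_t$ reads
\begin{equation}\label{eq:FP}
\partial_t\rho+\nabla\cdot(\rho v)=0,\qquad F=Tg-\Gamma v .
\end{equation}
We write $|\cdot|$ for the Euclidean norm, and $\lr{\cdot}{\cdot}$ and $\|\cdot\|$ for the inner product and norm of vector fields in $L^2(\rho)$. The entropy is $\cS(\rho)=-\int\rho\log\rho$ and the Fisher information is $I(\rho)=\|g\|^2$.

A \emph{cycle} is a periodic, weakly continuous solution $(\rho,v)$ of the continuity equation, with finite second moments and $\oint(\|v\|^2+\|g\|^2)dt<\infty$. The symbol $\oint$ denotes integration over one period. Along a cycle the entropy is absolutely continuous, and
\begin{equation}\label{eq:chain}
\dot\cS=\lr gv,\qquad W_2(\rho_t,\rho_{t'})\le\int_t^{t'}\|v\|\quad(t\le t'),
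\end{equation}
where $W_2$ is the Euclidean Wasserstein distance \cite[Chapters 8 and 10]{AGS}. The rate of heat uptake and the \emph{control effort} are
\begin{align}
\dot{\mathcal Q}&:=\lr Fv=T\dot\cS-\lr v{\Gamma v},\label{eq:heat}\\
\cC&:=\lr F{\Gamma^{-1}F}=T^2\lr g{\Gamma^{-1}g}-2T\dot\cS+\lr v{\Gamma v}.\label{eq:effort}
\end{align}
By the first law, the power is $\cP=t_f^{-1}\oint\dot{\mathcal Q}\,dt$. We impose the constraint
\begin{equation}\label{eq:constraint}
\cC(t)\le M\quad\text{for almost every }t,
\end{equation}
and define $\cP_K^\star$ as the supremum of $\cP$ over all $n$, all media of contrast at most $K$, and all cycles that satisfy \eqref{eq:constraint}. For $\Gamma=\gamma\Id$ this is the problem of \cite[(18) and (37)]{Fu22}.

We do not require the field $F$ defined by \eqref{eq:FP} to be a gradient. This makes the upper bounds stronger, and it does not weaken the examples, in which $\rho$ is smooth and positive. Indeed, project $v$ orthogonally, for the inner product $\lr\cdot{\Gamma\,\cdot}$, onto the closure of $\{\Gamma^{-1}\nabla\varphi:\varphi\in C_c^\infty\}$. The projection leaves $\nabla\cdot(\rho v)$ unchanged, does not increase $\lr v{\Gamma v}$, and turns $F$ into a gradient. By \eqref{eq:heat} and \eqref{eq:effort} it can only raise the power and lower the effort.

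Rescaling $x$ multiplies $\Gamma$ by a constant and preserves $\cC$ and $\cP$. Changing the units of time or temperature multiplies $\cC$ and $\cP$ by a common factor. We use both normalizations freely.

\section{Cyclic operation: layers and examples}\label{sec:cycles}

\subsection{Heat flow on the Wasserstein space}

Let $\rho,\nu$ be densities with finite second moment and finite Fisher information, and let $e^{a\Delta}\rho$ be the convolution of $\rho$ with $N(0,2a\Id)$. We use three standard facts \cite{DCT,AGS}.
\begin{enumerate}
\item[(i)] The function $a\mapsto I(e^{a\Delta}\rho)$ is continuous on $[0,\infty)$ and is the derivative of $\cS(e^{a\Delta}\rho)$ (de Bruijn). Moreover, $n/I(e^{a\Delta}\rho)-2a$ is nondecreasing (Blachman--Stam).
\item[(ii)] $W_2^2(e^{a\Delta}\rho,\nu)-W_2^2(\rho,\nu)\le2\int_0^a\big(\cS(e^{a'\Delta}\rho)-\cS(\nu)\big)da'$ (evolution variational inequality).
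\item[(iii)] $\cS(\nu)-\cS(\rho)\le\sqrt{I(\rho)}\,W_2(\rho,\nu)$ (displacement concavity of the entropy).
\end{enumerate}
We describe a state by the time that the heat flow needs to bring its Fisher information down to each level $s>0$,
\[
h_\rho(s):=\min\{a\ge0: I(e^{a\Delta}\rho)\le s\}.
\]
Thus $h_\rho(s)>0$ exactly when $s<I(\rho)$. By (i), $0\le h_\rho(s)-h_\rho(s')\le\frac n2(1/s-1/s')$ for $s<s'$.

\begin{lemma}\label{lem:contraction}
For $\rho,\nu$ as above,
\[
\int_0^\infty(h_\rho-h_\nu)^2ds\le W_2^2(\rho,\nu),\qquad
\int_0^\infty(h_\rho-h_\nu)\,ds=\cS(\nu)-\cS(\rho).
\]
\end{lemma}

\begin{proof}
Put $\rho^s=e^{h_\rho(s)\Delta}\rho$ and $\nu^s=e^{h_\nu(s)\Delta}\nu$, and consider the locally Lipschitz functions
\[
d(s)=h_\rho(s)-h_\nu(s),\qquad E(s)=\cS(\rho^s)-\cS(\nu^s),\qquad W(s)=W_2(\rho^s,\nu^s).
\]
Whenever $\rho^s$ or $\nu^s$ moves with $s$, its Fisher information equals $s$. Hence (i) gives $E'=s\,d'$ almost everywhere. For $s_1<s_2$, applying (ii) to one argument of $W_2$ at a time gives
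\[
W^2(s_1)-W^2(s_2)\le2E(s_2)\big(d(s_1)-d(s_2)\big)+O\big((s_2-s_1)^2\big),
\]
so that $(W^2)'\ge2Ed'$. It follows that $Y:=W^2-2Ed+sd^2$ satisfies $Y'\ge d^2$. For large $s$ we have $Y=W_2^2(\rho,\nu)$. By (iii), $E^2\le sW^2$, and so $Y\ge(E-sd)^2/s$. Therefore
\[
\int_s^\infty d^2+\frac{(E(s)-s\,d(s))^2}{s}\le W_2^2(\rho,\nu)\qquad\text{for all }s>0 .
\]
Letting $s\to0$ proves the first claim and shows that $E-sd\to0$. The second claim follows, because $(E-sd)'=-d$ and $E-sd=\cS(\rho)-\cS(\nu)$ for large $s$.
\end{proof}

\subsection{Layers of a cycle}

\begin{lemma}\label{lem:layers}
For every cycle $(\rho,v)$ there is a measurable function $h(t,s)\ge0$, periodic and of class $H^1$ in $t$ for almost every $s>0$, such that for almost every $t$
\[
\int_0^\infty\one_{\{h>0\}}\,ds=\|g\|^2,\qquad
\int_0^\infty\dot h\,ds=-\lr gv,\qquad
\int_0^\infty\dot h^2\,ds\le\|v\|^2 .
\]
\end{lemma}

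\begin{proof}
The Fisher information is finite at almost all times. Fix one such time $t_0$. By Lemma \ref{lem:contraction} and \eqref{eq:chain}, at all such times $h_{\rho_t}-h_{\rho_{t_0}}=\int_{t_0}^t\xi$ in $L^2(ds)$, where $\xi$ is periodic, has zero mean, and satisfies $\|\xi\|_{L^2(ds)}\le\|v\|$. Set $h(t,s)=h_{\rho_{t_0}}(s)+\int_{t_0}^t\xi(t',s)dt'$. By Fubini's theorem, $h(t,s)=h_{\rho_t}(s)$ almost everywhere. This gives the first and third relations. Since $\dot h=0$ almost everywhere on $\{h=0\}$, we also have $\int|\dot h|ds\le\|g\|\|v\|$, which is integrable in time. We may thus differentiate the second identity of Lemma \ref{lem:contraction}, and \eqref{eq:chain} gives the second relation.
\end{proof}

We call each function $h(\cdot,s)$ a \emph{layer}. A layer carries one unit of Fisher information while its depth $h$ is positive, and none otherwise.

\subsection{Illustrative examples}

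The following three constructions supply all of our lower bounds.

\subsubsection{Two compartments on a line}

Here almost all of the mass rests in two wide compartments. A small current flows between them through an interval across which the friction changes by a large factor.

\begin{lemma}\label{lem:line}
Let $J(t)>0$ be smooth and $D(t)$ piecewise continuous, both periodic, with $\overline{JD}=0$. There are media on $\mR$ and cycles along which
\[
\lr g{\Gamma^{-1}g}\to J,\qquad \lr gv\to JD,\qquad\lr v{\Gamma v}\to JD^2,
\]
uniformly in $t$. In particular, $\cC\to J(T-D)^2$ and $\dot{\mathcal Q}\to JD(T-D)$ uniformly.
\end{lemma}

\begin{proof}
Given a smooth $V(y)$ with $V'$ supported in $[0,1]$, put $x=\int_0^ye^V$ and $\Gamma=e^{-2V}$. The density in the coordinate $y$ is $p=e^V\rho$, and the current $j=\rho v$ satisfies $\partial_tp+\partial_yj=0$. Moreover $\Gamma^{-1/2}g=V'-\partial_y\log p$ and $\Gamma^{1/2}v=j/p$. The three quantities in the statement are therefore the inner products in $L^2(dy)$ of
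\[
a=V'\sqrt p-2\partial_y\sqrt p\qquad\text{and}\qquad b=j/\sqrt p .
\]

Fix $\varepsilon>0$. Choose $\omega\in C_c^\infty(0,1)$ within $\varepsilon$ of $\one_{[0,1]}$ in $L^2$. Choose a smooth $\psi\ge0$ that vanishes exactly on $[0,1]$, has Gaussian tails, and satisfies $\int\psi^2=1$ and $\int(\psi')^2\le\varepsilon^2$. A fixed cutoff times a wide Gaussian, normalized, will do. Let $\chi\in C_c^\infty(\mR)$ equal $1$ on $[-1,2]$, and let $s(t)$ be a periodic primitive of $JD$. For large $A$ define
\[
V'=A\omega,\qquad
p=\psi^2+\partial_y\big[(A^{-2}Jy-A^{-1}s)\chi\big],\qquad
j=(A^{-1}JD-A^{-2}\dot Jy)\chi .
\]
The continuity equation holds and $\int p\,dy=1$. On $[-1,2]$ we have $p=\psi^2+J/A^2$, so $p>0$ and $|\partial_y\sqrt p|\le|\psi'|$ there. On the rest of the support of $\chi$, the function $\psi$ is bounded below and $p\to\psi^2$ in $C^1$. Thus $p$ is a positive density for large $A$, and $\|\partial_y\sqrt p\|_{L^2}\le\varepsilon+o(1)$. Since $V'\sqrt p=\sqrt J\,\omega$, the function $a$ is within $O(\varepsilon)+o(1)$ of $\sqrt J\,\one_{[0,1]}$ in $L^2$.

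On $[0,1]$ we have $b=\sqrt JD+O(1/A)$. Elsewhere $b=O\big(|\chi|(1+A^2\psi^2)^{-1/2}\big)$, which tends to zero in $L^2$ by dominated convergence. All of these estimates are uniform in $t$. It remains to let $A\to\infty$ and then $\varepsilon\to0$.
\end{proof}

\subsubsection{States built from codes}

The next family of states behaves like a single layer. It rests on the abrupt loss of decodability of a good code when the noise passes the level allowed by capacity, cf.\ \cite[Section 5.2]{MGS}.

\begin{lemma}\label{lem:code}
Let $0<\varepsilon<1\le L$. In some dimension there are densities $\nu_h$, $h\le L$, each a finite mixture of Gaussians, such that $\partial_h\nu_h=-\Delta\nu_h$ and the nondecreasing function $\iota(h):=I(\nu_h)$ satisfies
\[
\iota(0)\le\varepsilon\,\iota(L),\qquad \iota(\varepsilon)\ge(1-\varepsilon)\,\iota(L).
\]
\end{lemma}

\begin{proof}
Fix $a_*>L$ and $A>0$, and put $R=\frac12\log(1+A/a_*)$. Let $Z_a\sim N(0,2a\Id)$. By Shannon's theorem for the Gaussian channel \cite[Chapter 9]{CT}, there are codes in the ball $\{|x|^2\le2An\}$ of $\mR^n$, with $e^{nR+o(n)}$ points, whose probability of error under the noise $Z_{a_*}$ tends to zero. Let $X$ be uniform on the code, and let $ne_n(a)$ be the entropy of $X+Z_a$.

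The mutual information between $X$ and $X+Z_a$ is nonincreasing in $a$ and at most $nR+o(n)$. By Fano's inequality it is $nR+o(n)$ at $a=a_*$. Hence
\[
e_n(a)\to R+\tfrac12\log(4\pi ea)\qquad(0<a\le a_*).
\]
Since Gaussians maximize entropy, $e_n(a)\le\frac12\log(4\pi e(A+a))$ for all $a$, with equality in the limit at $a=a_*$. By (i), $e_n$ is concave and $ne_n'$ is the Fisher information. Concavity gives $e_n'(a)\to1/(2a)$ for $a<a_*$, and $\limsup e_n'(a)\le1/(2(A+a_*))$ for $a>a_*$.

Let $\nu_h$ be the law of $X+Z_{a_*+\varepsilon/2-h}$. Then
\[
\frac{\iota(\varepsilon)}{\iota(L)}\to\frac{a_*+\varepsilon/2-L}{a_*-\varepsilon/2},\qquad
\limsup\frac{\iota(0)}{\iota(L)}\le\frac{a_*}{A+a_*}.
\]
Choose $a_*$, then $A$, and then $n$ large.
\end{proof}

For a periodic Lipschitz function $h(t)\le L$, the curve $\nu_{h(t)}$ is a cycle with velocity $v=-\dot h\,g$.

\subsubsection{Media with a clock}

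A static medium can imitate a time-dependent one, if two additional coordinates keep the time. Call a cycle \emph{tame} if $\rho$ is positive and smooth in $x$ and, for some constant $C$, we have $\rho\le Ce^{-|x|^2/C}$ and $|v|+|g|\le C(1+|x|)$ at all times. The cycles $\nu_{h(t)}$ are tame, and so are products of tame cycles.

\begin{lemma}\label{lem:clock}
Let $\Gamma(t,x)$ be symmetric, continuous and periodic in $t$, with eigenvalues in $[\gamma_-,K\gamma_-]$. Suppose that, with this friction in \eqref{eq:FP}, \eqref{eq:heat} and \eqref{eq:effort}, a tame cycle has effort at most $M_0$ and power $\cP_0>0$. Then $\cP^\star_K\ge M\cP_0/M_0$ for every $M>0$.
\end{lemma}

\begin{proof}
Let $y_0(t)$ travel uniformly around the unit circle of $\mR^2$, once per period. By radial interpolation with $\gamma_-\Id$, there is a continuous $\hat\Gamma(y,x)$ with the same spectral bounds and $\hat\Gamma(y_0(t),x)=\Gamma(t,x)$. On $\mR^2\times(\mR^n)^N$ take the static friction
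\[
\operatorname{diag}\big(\gamma_-\Id,\hat\Gamma(y,x_1),\dots,\hat\Gamma(y,x_N)\big).
\]
As the cycle, take the product of $N$ copies of $(\rho,v)$ with a Gaussian in $y$ of mean $y_0(t)$, covariance $\sigma^2\Id$ and velocity $\dot y_0$.

Fix $\varepsilon>0$. By tameness and the uniform continuity of $\hat\Gamma$ on compact sets, for small $\sigma$ each copy contributes effort at most $M_0+\varepsilon$ and power at least $\cP_0-\varepsilon$. For the same reason we may mollify $\hat\Gamma$, so that it is smooth. The contributions of the coordinate $y$ are bounded independently of $N$. For large $N$, the total effort is thus at most $N(M_0+2\varepsilon)$ and the total power is at least $N(\cP_0-2\varepsilon)$.

It remains to scale this engine down. Denote it again by $(\rho,v)$, with full coordinate $x$. Put $p=M/(N(M_0+3\varepsilon))$, which we may assume is less than $1$. Let $G_R$ be the centered Gaussian density of covariance $R^2\Id$, and set
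\[
\tilde\rho=p\rho+(1-p)G_R,\qquad\vartheta=p\rho/\tilde\rho,\qquad\tilde v=\vartheta v .
\]
This is a cycle, with $\tilde F=\vartheta F+(1-\vartheta)Tx/R^2$. By convexity its effort is at most $pN(M_0+2\varepsilon)+O(R^{-2})$, which is below $M$ for large $R$. Its heat rate is $p\int\tilde F\cdot v\,\rho\,dx$, and $\vartheta\to1$ pointwise as $R\to\infty$. By dominated convergence, its power tends to a limit that is at least $pN(\cP_0-2\varepsilon)$. Now let $\varepsilon\to0$.
\end{proof}

\section{Maximizing power under constraints on the medium}\label{sec:max}

\subsection{Maximal power with unrestricted contrast}

Define
\[
T_*:=\Big(\overline T\big/\,\overline{T^{-1}}\Big)^{1/2},\qquad
\cP_\infty^\star:=\frac M2\Big(\big(\overline T\;\overline{T^{-1}}\big)^{1/2}-1\Big).
\]

\begin{proposition}\label{prop:universal}
In every medium and every dimension, a cycle that obeys \eqref{eq:constraint} has $\cP\le\cP_\infty^\star$.
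\end{proposition}

\begin{proof}
As in \cite{Fu22}, we subtract a constant multiple of $\dot\cS$, which has zero mean. Put $\beta=(T-T_*)/(2T_*)$ and $z=v-\beta\Gamma^{-1}F$. Since $T\dot\cS=\lr Fv+\lr v{\Gamma v}$,
\[
\dot{\mathcal Q}-T_*\dot\cS=\frac{T_*}T\big(2\beta\lr Fv-\lr v{\Gamma v}\big)
=\frac{T_*}{T}\big(\beta^2\cC-\lr z{\Gamma z}\big).
\]
The mean of $M\beta^2T_*/T=\frac M4(T/T_*+T_*/T-2)$ is $\cP_\infty^\star$. Therefore
\begin{equation}\label{eq:deficit}
\cP_\infty^\star-\cP=\frac1{t_f}\oint\frac{T_*}{T}\Big(\beta^2(M-\cC)+\lr z{\Gamma z}\Big)dt\ge0 .
\end{equation}
\end{proof}

\begin{remark}
The constant $T_*$ minimizes the mean of $(T-c)^2/(cT)$ over $c>0$. Comparing with $c=T_h$ shows that $\cP_\infty^\star$ is strictly below the bound \eqref{eq:old} for every nonconstant profile. For the Carnot-like profile with $r=T_h/T_c$,
\[
\cP_\infty^\star=\frac M4\,\frac{(\sqrt r-1)^2}{\sqrt r}.
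\]
For every $r>1$ this is also below the value $\frac M8(r-1)^2/(r+1)$ that is stated as achievable in \cite{Fu21}, since the comparison reduces to $r^{3/2}+r^{1/2}>2$. That value thus cannot be reached when \eqref{eq:constraint} is enforced during both phases. $\Box$
\end{remark}

We next show that Proposition \ref{prop:universal} cannot be improved.

\begin{proposition}\label{prop:attain}
For every profile, period and $M>0$, the supremum of the power over media on the line and cycles that obey \eqref{eq:constraint} equals $\cP_\infty^\star$. If the dimension is unrestricted, a finite contrast suffices:
\[
\cP_K^\star=\cP_\infty^\star\qquad\text{for}\qquad K\ge\Big(\frac{T_c^{-1}+T_*^{-1}}{T_h^{-1}+T_*^{-1}}\Big)^2 .
\]
For the Carnot-like profile this condition reads $K\ge T_h/T_c$.
\end{proposition}

\begin{proof}
We may assume that $T$ is not constant. Let $\zeta(t)>0$ be smooth and periodic, and put
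\[
c=\overline{T\zeta^2}\big/\,\overline\zeta,\qquad J=M\zeta^2/c^2,\qquad D=T-c/\zeta .
\]
Then $\overline{JD}=0$, $J(T-D)^2=M$, and
\begin{equation}\label{eq:value}
\overline{JD(T-D)}=M\Big(\overline{T\zeta}\;\overline\zeta\big/\,\overline{T\zeta^2}-1\Big).
\end{equation}
Let $\zeta$ run through mollifications of $T^{-1}+T_*^{-1}$, and write $a=\overline T/T_*=T_*\overline{T^{-1}}$. The averages $\overline{T\zeta}$, $\overline\zeta$ and $\overline{T\zeta^2}$ tend to $1+a$, $(1+a)/T_*$ and $2(1+a)/T_*$. Hence \eqref{eq:value} tends to $M(a-1)/2=\cP_\infty^\star$. Lemma \ref{lem:line}, applied with $M$ slightly decreased, proves the first claim.

For the second claim, take the time-dependent friction $1/J(t)$ on the line. Its contrast obeys the stated bound, since mollification does not enlarge the range of $\zeta$. Let $\rho_t=N(0,\Sigma(t))$ with $\dot\Sigma=2JD$, so that $v=JDg$ and $F=(T-D)g$. The effort is $M/\Sigma$ and the heat rate is $JD(T-D)/\Sigma$. As $\Sigma(0)\to\infty$, the ratio $\Sigma(t)/\Sigma(0)$ tends to $1$ uniformly. Lemma \ref{lem:clock} then shows that $\cP_K^\star$ is at least \eqref{eq:value}.
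\end{proof}

The identity \eqref{eq:deficit} also determines the efficiency. Consider any sequence of admissible engines with $\cP\to\cP_\infty^\star$. Both $\beta^2(M-\cC)$ and $\lr z{\Gamma z}$ tend to zero in $L^1(dt)$. By the Cauchy--Schwarz inequality,
\[
\dot{\mathcal Q}\to M\beta=\frac{M}{2T_*}(T-T_*),\qquad\lr v{\Gamma v}\to M\beta^2\qquad\text{in }L^1(dt).
\]
An optimal engine thus exchanges heat according to a linear conduction law. For the Carnot-like profile with $T_h>T_c$ we have $T_*=\sqrt{T_hT_c}$, and therefore
\[
\frac{\text{work output}}{\text{heat drawn in the hot phase}}\to1-\frac{T_*-T_c}{T_h-T_*}=1-\sqrt{\frac{T_c}{T_h}}.
\]
This is the Curzon--Ahlborn efficiency, which is also known to arise at low friction \cite{DKL}. The efficiency used in \cite[(21)]{Fu22} is the work output divided by the sum of work output and dissipation. It tends to $2\sqrt{T_hT_c}/(\sqrt{T_h}+\sqrt{T_c})^2$, which is below the value $\frac12$ found there under a bound on the Fisher information.

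\subsection{Maximal power with bounded contrast}

We now fix $K>1$ and set
\[
k:=\frac{K-1}{K+1},\qquad\delta:=\sqrt{1-k^2}=\frac{2\sqrt K}{K+1},\qquad\alpha=\frac{1-\delta}2 .
\]
We rescale $x$ so that the eigenvalues of $\Gamma$ lie in $[1-k,1+k]$. Below, $c_K$ and $C_K$ are positive constants that depend only on $K$ and may change from line to line.

\begin{proposition}\label{prop:upper}
For every profile, period and $M>0$,
\[
\cP_K^\star\le C_KM\big(\overline T/T_c\big)^\alpha .
\]
\end{proposition}

The proof uses the following inequality, which is derived from Lemma \ref{lem:layers} in the Appendix.

\begin{lemma}\label{lem:weight}
Let $(\rho,u)$ be a cycle of period $\tau_f$ in a time variable $\tau$. Let $\phi>0$ be continuous with the same period, and define $\Theta$ by
\[
\frac1{\Theta(\tau)}=\sup_{\ell>0}\frac1\ell\int_{\tau-\ell}^\tau\phi .
\]
Then $\Theta\le1/\phi$ and $\max\Theta=\tau_f/\oint\phi$, and for every $c>0$ the set $\{\Theta<c\}$ has measure at most $c\oint\phi$ per period. Moreover, for all $\theta>0$ and $0<d<1$, with $\Lambda=2/(d(1-d))$,
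\begin{equation}\label{eq:weight}
\oint\min\{\Theta/\theta,1\}^d\Big(\|g-u\|^2-(1-d^2)\|u\|^2\Big)d\tau
\ge\frac12\oint\one_{\{\Theta>\Lambda\theta\}}\|g\|^2d\tau .
\end{equation}
\end{lemma}

\begin{proof}[Proof of Proposition \ref{prop:upper}]
Normalize $T_c=1$. In the time $\tau=\int_0^tT$, the cycle has period $\tau_f=\overline Tt_f$ and velocity $u=v/T$. Since $\oint d\tau/T=t_f$, there is a continuous periodic $\phi$ with $1/T\le\phi\le1$ and $t_f\le\oint\phi\,d\tau\le2t_f$. The corresponding $\Theta$ satisfies $\Theta\le\overline T$ and
\begin{equation}\label{eq:phi}
\oint\Theta^a\phi^2d\tau\le\oint\phi^{2-a}d\tau\le2t_f\qquad(0\le a\le1).
\end{equation}
By \eqref{eq:FP}, $g-u=(\Gamma-\Id)u+F/T$. By \eqref{eq:constraint}, $\|F\|^2\le2M$. Thus
\begin{equation}\label{eq:sector}
\|g-u\|\le k\|u\|+\sqrt{2M}\,\phi .
\end{equation}

First apply \eqref{eq:weight} with $d=\delta^2$ and $\theta=\overline T$. Put $X^2=\oint\Theta^{\delta^2}\|u\|^2d\tau$. With \eqref{eq:sector}, \eqref{eq:phi} and the triangle inequality we obtain
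\[
\sqrt{1-\delta^4}\,X\le kX+2\sqrt{Mt_f}.
\]
Since $1-\delta^4>k^2$, it follows that $X\le C_K\sqrt{Mt_f}$. By the Cauchy--Schwarz inequality and \eqref{eq:phi} with $a=2\delta-\delta^2$,
\begin{equation}\label{eq:cross}
\oint\Theta^\delta\phi\|u\|\,d\tau\le X\sqrt{2t_f}\le C_K\sqrt M\,t_f .
\end{equation}

Next apply \eqref{eq:weight} with $d=\delta$ and $\theta=y/\Lambda$, for any $y>0$. Now $1-d^2=k^2$, so the terms in $\|u\|^2$ cancel when we insert \eqref{eq:sector}. By \eqref{eq:phi} and \eqref{eq:cross},
\[
\oint\one_{\{\Theta>y\}}\|g\|^2d\tau
\le C_Ky^{-\delta}\oint\Theta^\delta\big(\sqrt M\phi\|u\|+M\phi^2\big)d\tau\le C_KMt_f\,y^{-\delta}.
\]
The set $\{y<\Theta\le2y\}$ has measure at most $6yt_f$. By the Cauchy--Schwarz inequality, the integral of $\|g\|$ over it is at most $C_K\sqrt M\,t_f\,y^{\alpha}$. Summing over $y=2^{-i}\,\overline T$, $i\ge1$, gives $\oint\|g\|d\tau\le C_K\sqrt M\,t_f\,\overline T^{\,\alpha}$.

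Finally, $\dot{\mathcal Q}=T\lr F{\Gamma^{-1}g}-\cC\le T\sqrt{M/(1-k)}\,\|g\|$. Hence $t_f\cP\le C_K\sqrt M\oint\|g\|d\tau$, which completes the proof.
\end{proof}

\begin{remark}
Uniform friction has contrast at most $K$ for every $K>1$, and $\alpha\to0$ as $K\to1$. In the model of \cite{Fu22}, the power is therefore at most $C_\varepsilon M(\overline T/T_c)^\varepsilon$ for every $\varepsilon>0$, uniformly in the dimension, the period and the profile. $\Box$
\end{remark}

We now construct engines that match Proposition \ref{prop:upper}. In the hot phase the state relaxes almost freely. The friction deflects this relaxation, so that the layers that are about to vanish deepen those that will last longer. The orbit becomes long as a result, and a force of bounded size draws work along all of it.

\begin{proposition}\label{prop:lower}
For every $K>1$ there is $r_K$ with the following property. For the Carnot-like profile with $T_h/T_c\ge r_K$, for every period and every $M>0$,
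\[
\cP_K^\star\ge c_KM\,(T_h/T_c)^\alpha .
\]
\end{proposition}

\begin{proof}
Choose units so that $T=r:=T_h/T_c$ on $[0,1]$ and $T=1$ on $[1,2]$. By Lemma \ref{lem:clock} we may use a time-dependent friction, and only the ratio of the power to the largest effort matters.

\emph{The orbit.} In the hot phase put $\tau=1+rt\in[1,\tau_1]$, where $\tau_1=1+r$. We index layers by $b\in[1,\tau_1]$, and give them the weights and depths
\[
\mu(db)=(1+\delta)\,b^{-2-\delta}db,\qquad H(\tau,b)=\frac{b^\delta\tau^{1-\delta}-\tau}{\delta^2}.
\]
Let $h_b(t)=H(\tau,b)$ on $[0,1]$. In the cold phase, let $h_b$ move linearly from $H(\tau_1,b)\le0$ to $0$ on $[1,\frac32]$, and linearly from $0$ to $H(1,b)\ge0$ on $[\frac32,2]$.

Take $\nu_h$ from Lemma \ref{lem:code}, with $L$ above all of these depths. Split $[1,\tau_1]$ into $N$ intervals of equal $\mu$-mass, and pick a point $b_i$ in each. The product of the cycles $\nu_{h_{b_i}(t)}$ is tame. Its fields are $g=(g_i)_i$ and $v=(-\dot h_{b_i}g_i)_i$, with $\|g_i\|^2=\iota(h_{b_i})$. Put $\kappa=N\iota(L)/\mu([1,\tau_1])$. The function $H$ has the sign of $b-\tau$, and $\partial_bH$ is bounded below by a positive number. Hence, for every continuous $f$,
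\begin{equation}\label{eq:riemann}
\frac1\kappa\sum_if(\tau,b_i)\,\iota(H(\tau,b_i))=\int_\tau^{\tau_1}f(\tau,b)\,\mu(db)+o(1)
\end{equation}
as $\varepsilon\to0$ and $N\to\infty$. Here and below, $K$ and $r$ are fixed and all errors are uniform in time.

In the hot phase put $u=v/r$ and $e=g-(1-k)u$. With $Z=(1-\delta)(b/\tau)^\delta$, the components of these fields in layer $b$ are those of $g$ multiplied by
\[
u_b=\frac{1-Z}{\delta^2},\qquad e_b=\frac{k+Z}{1+k},\qquad\text{where}\quad(1-u_b)^2-k^2u_b^2=\frac{Z^2-k^2}{\delta^2}.
\]
Let $m(\tau)=\mu([\tau,\tau_1])=\tau^{2\alpha-2}-\tau_1^{2\alpha-2}$, and let $\mathbb E$ be the $\mu$-average over $[\tau,\tau_1]$. If $\tau_1$ were infinite, $\mathbb EZ^2$ would equal $(1-\delta)^2\frac{1+\delta}{1-\delta}=k^2$. Since $Z$ increases with $b$, we have $\mathbb EZ^2\le k^2$. Consequently $\mathbb E(k+Z)^2\le4k^2\le(1+k)^2$ and $\mathbb E(1-Z)(k+Z)\ge k-k^2$. By \eqref{eq:riemann},
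\begin{equation}\label{eq:three}
\|g-u\|^2-k^2\|u\|^2\le o(\kappa),\qquad
\|e\|^2\le\kappa m+o(\kappa),\qquad
\lr eu\ge\tfrac k4\kappa m-o(\kappa).
\end{equation}
In the cold phase, $\|g\|^2\le\kappa$. On $[1,\frac32]$ all depths are nonpositive, so $\|v\|^2=o(\kappa)$. On $[\frac32,2]$ we have $\|v\|^2\le4\kappa\int H(1,b)^2\mu(db)+o(\kappa)$, and $\int b^{2\delta}\mu(db)\le\frac{1+\delta}{1-\delta}$. Thus
\begin{equation}\label{eq:cold}
\|g\|^2+\|v\|^2\le C_K\kappa\qquad\text{on }[1,2].
\end{equation}

\emph{The friction.} We need the first inequality of \eqref{eq:three} to hold at most points $x$, and not only on average. To this end, replace the cycle by the product of $N'$ copies of it, and $\kappa$ by $N'\kappa$. This preserves \eqref{eq:three} and \eqref{eq:cold}. The function $|g-u|^2-k^2|u|^2$ becomes a sum of $N'$ independent terms, whose variances are bounded uniformly in time by tameness. Its standard deviation is $O(\sqrt{N'})$. For $N'$ large enough, we therefore have $1=o(\kappa)$ and
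\begin{equation}\label{eq:pointwise}
\int\big(|g-u|-k|u|\big)_+^2\,\rho\,dx\le\int\big(|g-u|^2-k^2|u|^2\big)_+\,\rho\,dx=o(\kappa).
\end{equation}

For any two vectors $u,z$ there is a symmetric matrix $Q$ of norm at most $k$ with $|Qu-z|=(|z|-k|u|)_+$. One takes a multiple of a symmetric orthogonal matrix that maps the direction of $u$ to that of $z$, or $Q=0$ if either vector vanishes. The same matrix serves for nearby pairs with an additional error of at most $1$, and the conditions on $Q$ are convex. A partition of unity thus gives a continuous symmetric $Q(u,z)$ of norm at most $k$ with $|Q(u,z)u-z|\le(|z|-k|u|)_++1$.

In the hot phase define
\[
\Gamma_0=\Id+Q(u,g-u),\qquad
\Gamma=(1-\lambda)\Gamma_0+\lambda(1-k)\Id,\qquad
\lambda=\frac{\tau^{1-\alpha}}{2r}\le1 .
\]
In the cold phase, interpolate $\Gamma$ linearly in time between its values at $t=1$ and $t=0$. Then $\Gamma$ is continuous and periodic, with eigenvalues in $[1-k,1+k]$.

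\emph{Effort and work.} By \eqref{eq:pointwise}, $\|g-\Gamma_0u\|^2=o(\kappa)$. In the hot phase, $F=r(g-\Gamma u)$ therefore differs from $\frac12\tau^{1-\alpha}e$ by $o(\sqrt\kappa)$ in norm. Since $m\le\tau^{2\alpha-2}$, \eqref{eq:three} gives $\|F\|^2\le\kappa/4+o(\kappa)$. It also gives
\[
\int_0^1\lr Fv\,dt=\int_1^{\tau_1}\lr Fu\,d\tau
\ge\frac{k\kappa}8\int_1^{\tau_1}\tau^{1-\alpha}m\,d\tau-o(\kappa)
\ge\frac{k\kappa}8\Big(\frac{\tau_1^\alpha-1}\alpha-\tau_1^\alpha\Big)-o(\kappa).
\]
As $\alpha<\frac12$, the last bracket is at least $r^\alpha-1/\alpha$. In the cold phase $\|F\|\le\|g\|+2\|v\|$, so by \eqref{eq:cold} both $\|F\|^2$ and $|\lr Fv|$ are at most $C_K\kappa$.

Altogether, the effort is at most $C_K\kappa$ at all times, and the power is at least $(c_Kr^\alpha-C_K)\kappa$. For large $r$, Lemma \ref{lem:clock} gives the claim.
\end{proof}

Propositions \ref{prop:upper} and \ref{prop:lower} together prove \eqref{eq:main}.

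\section{Conclusions}\label{sec:conclusions}

Under a mean-square bound on the force, the way in which the maximal power grows with the temperature ratio depends on the medium. Among bounds that hold in every dimension for all media of contrast at most $K>1$, the exponent $1$ in \eqref{eq:old} can be lowered to $\frac12-\frac{\sqrt K}{K+1}$ and no further. Without a restriction on the contrast, the maximal power depends on the profile only through the ratio of its arithmetic and harmonic means.

The engines of Proposition \ref{prop:lower} establish a limit on what can be proved, and are not meant as practical designs. We have not determined the exponent at bounded contrast when the dimension is fixed, or when the friction is a scalar. The exact value of $\cP^\star_K$ for contrasts below the range of Proposition \ref{prop:attain} is also not determined here.

\section{Appendix}

\subsection*{Proof of the weighted inequality (Lemma \ref{lem:weight}).}

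\emph{Level sets of $\Theta$.} The averages that define $1/\Theta$ are equicontinuous in $\tau$, so $\Theta$ is continuous and positive. Letting $\ell\to0$ gives $\Theta\le1/\phi$, and $\ell=\tau_f$ gives $\Theta\le\tau_f/\oint\phi$. Equality holds in the latter at a minimum point of the periodic primitive of $\phi-\tau_f^{-1}\oint\phi$.

Let $\mathcal J=(a,b)$ be an interval and let $0<c\le\Theta(b)$. Define
\[
q_c(\tau)=\sup_{s\le\tau}\int_s^\tau(\phi-1/c),\qquad E_c=\{\tau\in\mathcal J:\Theta(\tau)<c\}.
\]
Since $1/c$ is at least the mean of $\phi$, the function $q_c$ is finite, periodic, Lipschitz and nonnegative. It is positive exactly where $\Theta<c$. There its derivative is $\phi-1/c$, and elsewhere its derivative vanishes almost everywhere. As $q_c(b)=0$, integration over $\mathcal J$ gives
\[
|E_c|/c=q_c(a)+\int_{E_c}\phi .
\]
Both terms on the right are nondecreasing in $c$. Therefore
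\begin{equation}\label{eq:star}
c\mapsto|E_c|/c\quad\text{is nondecreasing on }(0,\Theta(b)] .
\end{equation}
If $\mathcal J$ is a full period that ends at a maximum of $\Theta$, then $q_c(a)=0$, and so $|E_c|\le c\oint\phi$ for $c\le\max\Theta$. For larger $c$ this bound is trivial.

\emph{Reduction to one layer.} Put $w=\min\{\Theta/\theta,1\}^d$. The bracket in \eqref{eq:weight} equals $d^2\|u\|^2-2\lr gu+\|g\|^2$. By Lemma \ref{lem:layers} and Fubini's theorem, it suffices to prove that
\begin{equation}\label{eq:onelayer}
\int_{\{h>0\}}w\,(d^2\dot h^2+2\dot h+1)\,d\tau\ge\tfrac12\big|\{h>0,\ \Theta>\Lambda\theta\}\big|
\end{equation}
over one period, for every periodic $h\ge0$ of class $H^1$. We may assume that $h$ has a zero. Otherwise we replace $h$ by $h-\min h$. This removes only the set $\{h=\min h\}$, on which the integrand equals $w\ge\one_{\{\Theta>\Lambda\theta\}}$ almost everywhere. It is then enough to prove \eqref{eq:onelayer} on each component $(a_0,b_0)$ of $\{h>0\}$.

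On such a component, let $y(\tau)=\max_{[\tau,b_0]}\Theta$, and define
\[
p=\begin{cases}(1-d)\min\{y/\theta,1\}^d,&y\le\Lambda\theta,\\ 1,&y>\Lambda\theta.\end{cases}
\]
The function $p$ is nonincreasing in $\tau$, while $h$ is nonnegative and vanishes at both ends. Hence $\int p\,\dot h\,d\tau\ge0$. We subtract twice this quantity and minimize pointwise over $\dot h$, to obtain
\[
\int_{a_0}^{b_0}w\,(d^2\dot h^2+2\dot h+1)\,d\tau\ge\int_{a_0}^{b_0}G\,d\tau,
\qquad G:=w-\frac{(w-p)^2}{d^2w}.
\]
Since $y\ge\Theta$, it remains to show that $\int G\,d\tau\ge\frac12|\{y>\Lambda\theta\}|$.

Where $\Theta=y$, we have $G=0$ if $y\le\Lambda\theta$, and $G=1$ otherwise. The rest of $(a_0,b_0)$ is a union of open intervals $\mathcal J$. On each of them $y$ is constant and equals the value of $\Theta$ at the right endpoint, so \eqref{eq:star} holds on $(0,y]$. There are two cases.

\emph{Case $y\le\Lambda\theta$.} Put $y_0=\min\{y,\theta\}$ and $x(\tau)=\min\{\Theta/y_0,1\}$. On $\mathcal J$ we have $G=(y_0/\theta)^dG_0(x)$, where
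\[
G_0(x)=\frac{1-d}{d^2}\big(2-(1+d)x^d-(1-d)x^{-d}\big),\qquad G_0(1)=0 .
\]
The function $f(\xi):=-\xi G_0'(\xi)=\frac{1-d}d\big((1+d)\xi^d-(1-d)\xi^{-d}\big)$ is increasing and has zero integral over $(0,1)$. By Fubini's theorem, \eqref{eq:star} and Chebyshev's inequality for two nondecreasing functions,
\[
\int_{\mathcal J}G_0(x(\tau))\,d\tau=\int_0^1f(\xi)\,\frac{|E_{y_0\xi}|}{\xi}\,d\xi\ge0 .
\]

\emph{Case $y>\Lambda\theta$.} Here $p=1$, and so $1-G\le d^{-2}(1/w-1)$. By \eqref{eq:star}, $|E_c|\le c|\mathcal J|/y$ for $c\le y$. Therefore
\[
\int_{\mathcal J}(1-G)\,d\tau\le\frac1d\int_0^1\xi^{-1-d}|E_{\theta\xi}|\,d\xi
\le\frac{\theta|\mathcal J|}{y\,d(1-d)}\le\frac{|\mathcal J|}2 .
\]
Summing over the intervals $\mathcal J$ proves \eqref{eq:onelayer}, and with it the lemma. \qed

\end{document}
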